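# The Cost of a Change: Optimal Gap-Dependent Tracking in Decoupled Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an unannounced change of environment costs in the decoupled multi-armed bandit problem, in which the observed arm is chosen separately from the played arm. Let $K$ be the number of arms and $T$ the horizon. For an interval of rounds with i.i.d. losses and a unique optimal arm $i^\star$, let $\Delta_i$ be the gaps and $C_1=\sum_{i\ne i^\star}1/\Delta_i$. We give two algorithms whose guarantees hold on every such interval, whatever happened before it. D-Audit knows the sorted gaps, or lower bounds on them, and has regret $\mathcal O(C_1+\log T/\Delta_{\min})$ in terms of these values. A matching lower bound holds for every gap profile with gaps at most $1/4$. Hence the minimax dynamic regret over $S\ge2$ segments is $\Theta(S(C_1+\log(T/S)/\Delta_{\min}))$ once $T/S$ is polynomially large. D-LRB knows nothing about the gaps and has regret $\mathcal O(C_1\log^2K+\log T/\Delta_{\min})$. We prove that the factor $\log^2K$ is exactly the price of this adaptivity. Both algorithms also have adversarial regret $\mathcal O(\sqrt{K|I|\log T})$ on every interval $I$.

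## 1 Introduction

In the multi-armed bandit (MAB) problem, a player learns the loss of an arm only by incurring it [Auer et al., 2002; Lattimore and Szepesvári, 2020]. This is especially costly when the environment can change, because poor arms must be replayed in case they have improved. Two changes already force $\Omega(\sqrt T)$ regret, even with constant gaps [Garivier and Moulines, 2011].

We consider the decoupled problem of Avner et al. [2012], where the player incurs the loss of one arm and observes the loss of a freely chosen arm. For example, a radio may transmit on one channel while sensing another. Channel quality varies over time, and following such changes was one of the original reasons for introducing the model.

Later work concentrated on environments that never change, where the regret is bounded independently of $T$ [Rouyer and Seldin, 2020; Jin et al., 2023; Kim et al., 2026]. Sekiya and Ito [2026] obtained $\mathcal O(C_1\log K)$ stochastic regret together with $\mathcal O(\sqrt{KT})$ adversarial regret. They also proved a lower bound of $\Omega(C_1/\log K)$, short of a conjectured $\Omega(C_1)$.

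These guarantees do not survive a change. In the switching experiment of Sekiya and Ito, a single switch gives all four tested algorithms linear dynamic regret. Known tracking guarantees are of order $\sqrt T$. Two questions therefore remain. First, what is the gap-dependent cost of a change? Second, can this cost be attained without knowing the gaps?

**Table 1:** Regret on an interval $I$.

| | Intervals | Stochastic regimes | Adversarial regimes |
|---|---|---|---|
| Sekiya and Ito, 2026 | $[1,T]$ | $\mathcal O(C_1\log K)$ | $\mathcal O(\sqrt{KT})$ |
| Lu et al., 2024 (two queries) | all | $\widetilde{\mathcal O}(\sqrt{K\lvert I\rvert})$ | $\widetilde{\mathcal O}(\sqrt{K\lvert I\rvert})$ |
| D-Audit (gap profile given) | all | $\mathcal O(C_1+\frac{\log T}{\Delta_{\min}})$ | $\mathcal O(\sqrt{K\lvert I\rvert\log T})$ |
| Lower bound, each profile | some | $\Omega(C_1+\frac{\log T}{\Delta_{\min}})$ | |
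| D-LRB (gaps unknown) | all | $\mathcal O(C_1\log^2K+\frac{\log T}{\Delta_{\min}})$ | $\mathcal O(\sqrt{K\lvert I\rvert\log T})$ |
| Lower bound, gaps unknown | some | $\Omega(C_1\log^2K)$ | |

We answer both questions up to universal constants (Table 1). First, we give two algorithms, neither of which knows when or how often the environment changes. They show that decoupling reduces the $\sqrt T$ cost of tracking to $\log T$. Moreover, the $\log T$ is paid once per change and does not multiply the sum over arms.

Second, we prove two lower bounds. One shows that, when changes are allowed, the conjectured quantity $C_1$ is the right one for every gap profile. The other shows that adapting to the profile on every interval multiplies $C_1$ by $\Omega(\log^2K)$.

The main technical obstacle is that exploration must prepare for changes of all sizes and all ages at once. Dividing it evenly among time scales would multiply $C_1$ by $\log T$, and so would testing every arm at confidence $1/T$. D-Audit repeats a search of accuracy $\lambda$ at a frequency proportional to $\lambda$, and the costs of these searches sum to $\mathcal O(C_1)$. D-LRB ranks arms by how recently they were beaten in a low-confidence test, so that one ranking serves all possible change times. For the lower bound, we show that reacting to changes of different sizes requires disjoint bursts of exploration, which an algorithm cannot afford at all sizes.

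## 2 Related work

Avner et al. [2012] gave a switching algorithm for the decoupled problem that improves the dependence on $K$ in favorable cases but retains a $\sqrt T$ rate. In standard bandits, minimax dynamic regret is attainable up to logarithms without knowing the number of changes [Auer et al., 2019; Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023]. Small regret on every interval is impossible there [Daniely et al., 2015], but becomes possible with a second query [Lu et al., 2024]. With full information, Luo and Schapire [2015] obtain both interval and gap-dependent guarantees.

The logarithmic delay in detecting a change is classical [Lorden, 1971]. Xu et al. [2021] showed that its leading term need not grow with the number of monitored streams, for one change between known distributions. To our knowledge, no tight gap-dependent tracking bound was known for decoupled bandits.

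We borrow several tools. The aggregation rule is ML-Prod [Gaillard et al., 2014]. Making its variance proportional to the regret, by exploring a leading arm with constant probability, follows Sekiya and Ito [2026]. Restarts triggered by fresh runs at many scales appear in Wei and Luo [2021]. Our searches are variants of median elimination and Sequential Halving [Even-Dar et al., 2006; Karnin et al., 2013; Zhao et al., 2023]. Sampling inversely to rank is from Abbasi-Yadkori et al. [2018].

In the lower bound for unknown gaps, one logarithm comes from a pigeonhole argument like that of Carpentier and Locatelli [2016]. The other is related to the iterated-logarithm bounds of Farrell [1964] and Chen and Li [2015], where the starting time is known.

## 3 Problem setup

The player knows $K$ and $T$, where $T\ge K\ge2$. In round $t$, the environment chooses $\ell_t\in[0,1]^K$, possibly depending on earlier rounds. The player draws an exploitation arm $A_t\sim p_t$ and an exploration arm $B_t\sim q_t$. It incurs $\ell_{t,A_t}$ and sees only $\ell_{t,B_t}$. The regret on a fixed interval $I\subseteq[T]$ is

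$$R_I=\max_{i\in[K]}\mathbb E\Big[\sum_{t\in I}(\ell_{t,A_t}-\ell_{ti})\Big].$$

We call $I$ *stochastic* if its loss vectors are i.i.d. and independent of the past. Losses before $I$ are unrestricted. On such an interval, with mean vector $\mu$, we assume a unique optimal arm $i^\star$ and write

$$\Delta_i=\mu_i-\mu_{i^\star},\qquad \Delta_{\min}=\min_{i\ne i^\star}\Delta_i,\qquad C_1=\sum_{i\ne i^\star}\frac1{\Delta_i}.$$

If $[T]$ is partitioned into stochastic intervals $I_1,\dots,I_S$, called *segments*, the *dynamic regret* is $\mathrm{DR}_T=\sum_kR_{I_k}$.

A *gap profile* is a vector $d$ with $0<d_1\le\dots\le d_{K-1}\le1$. The class $\mathcal M(d)$ consists of the loss distributions whose $j$-th smallest positive gap is at least $d_j$ for every $j$. Let $C(d)=\sum_j1/d_j$. A profile says nothing about which arm has which gap.

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

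## 4 Algorithms

Both algorithms combine a common aggregation rule with a *scout*. In round $t$, the scout supplies a distribution $\nu_t$ and two arms $f_t,f'_t$. For each $s\le t$, it also supplies a recommendation $a_t(s)\in\{f_t,f'_t\}$, meant to be good if the last change occurred in round $s$.

### 4.1 Exploitation and exploration distributions

With $e_i$ the $i$-th basis vector, we set

$$q_t=\tfrac15\Big(\nu_t+p_t+e_{f_t}+e_{f'_t}+\tfrac1K\mathbf 1\Big),\qquad \hat\ell_{ti}=\frac{\ell_{ti}\mathbb 1\{B_t=i\}}{q_{ti}},\qquad \hat r_{ti}=\langle p_t,\hat\ell_t\rangle-\hat\ell_{ti}. \tag{1}$$

For each $s\in[T]$ and $0\le j\le\lceil\log_2T\rceil$, there are $K+1$ experts, all active from round $s$ on. For each arm, one expert always advises that arm and has learning rate $2^{-j}/(10K)$. The remaining expert advises $a_t(s)$ and has learning rate $2^{-j}/10$.

Let $\eta_x$ be the learning rate of expert $x$ and $i_t(x)$ its advice. All weights start at $W_{1x}=1$, and inactive weights stay unchanged. Using the active experts, we set

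$$p_{ti}\propto\sum_{x:\,i_t(x)=i}\eta_xW_{tx},\qquad W_{t+1,x}=W_{tx}\big(1+\eta_x\hat r_{t,i_t(x)}\big). \tag{2}$$

### 4.2 The scout of D-Audit

This scout is given a profile $d$. It recommends a single arm $f_t=f'_t$, and $\nu_t$ is the point mass on the arm it wants to observe next. It takes a *step* only in rounds where the component $\nu_t$ of the mixture (1) is selected.

Let $\lambda_r=2^{-r}$ and $\bar r=\lceil\log_2(8/d_1)\rceil$. For $1\le r\le\bar r$, let $\mathrm{Find}_r$ be a search that makes $N_r$ observations and returns an arm with expected gap at most $\lambda_r$. Lemma 5.3 provides these searches. Put

$$n_r=\lceil4^r\log(8T)\rceil,\qquad \Gamma=\sum_{r=1}^{\bar r}\lambda_r(N_r+2n_r).$$

Let $P_0=2$, and let $P_r$ be the least power of two that is at least $2\Gamma/(\lambda_r(N_r+2n_r))$. Then $\sum_{r\ge0}1/P_r\le1$. By Kraft's inequality, there are disjoint residue classes, one modulo each $P_r$. Task $r$ uses the steps in its class.

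- **Task 0** works in *epochs*. An epoch begins by recommending arm 1, and then runs $\mathrm{Find}_1,\dots,\mathrm{Find}_{\bar r}$ in turn. Each output becomes the recommendation. The stretch of steps for which one recommendation stands is a *term*. The *final term* follows $\mathrm{Find}_{\bar r}$ and lasts until the epoch ends.
- **Task $r\ge1$** repeats *audits*. An audit runs $\mathrm{Find}_r$, observes its output $n_r$ times, and then observes the recommended arm $n_r$ times. It starts a new epoch if the second average exceeds the first by at least $2\lambda_r$ and the current term has lasted at least $32\Gamma/\lambda_r$ steps.

Task $r$ completes an audit at least once every $4\Gamma/\lambda_r$ steps. In particular, an audit that starts a new epoch lies inside a single term.

### 4.3 The scout of D-LRB

The name stands for "least recently beaten". A *block* of level $k\ge0$ is an interval $\{m2^k+1,\dots,(m+1)2^k\}$. It is *live* in round $t$ if it is contained in $[t-M2^k,t-1]$, where $M$ is the least power of two that is at least $2^{10}K$.

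For a block $b$ and arms $i\ne j$, define

$$V_{ij}(b)=\sum_{t\in b}\min\{q_{ti},q_{tj}\},\qquad Y_{ij}(b)=\sum_{t\in b}\min\{q_{ti},q_{tj}\}(\hat\ell_{ti}-\hat\ell_{tj}).$$

Arm $j$ *$L$-beats* arm $i$ on $b$ if $Y_{ij}(b)\ge6\sqrt{LV_{ij}(b)}+2L$. We use a low threshold $L_k=20\log(K(k+1))$ for blocks of level $k$, and a high threshold $\Lambda=6\log T$.

The *stamp* of arm $i$ in round $t$ is the latest starting round of a live block on which $i$ is beaten at the low threshold, or $0$ if there is none. Rank the arms by increasing stamp, breaking ties by index. Let $H_K=\sum_{j\le K}1/j$. The scout outputs the following.

- The distribution is $\nu_{ti}=1/(H_K\,\mathrm{rank}_t(i))$.
- The arm $f_t$ has rank one.
- The arm $f'_t$ has rank one when stamps are computed with the high threshold instead.
- The recommendation $a_t(s)$ is $f'_t$ if $f'_t$ $\Lambda$-beats $f_t$ on a live block starting in round $s$ or later. Otherwise it is $f_t$.

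## 5 Regret upper bounds

Full proofs for this section are in Appendix A.

### 5.1 Basic analysis of the aggregation rule

For a stochastic interval $I$ with first round $s$, let $Q_I=\mathbb E\sum_{t\in I}\Delta_{a_t(s)}$.

**Lemma 5.1.** *For any scout, every interval satisfies $R_I\lesssim\sqrt{K|I|\log T}$, and every stochastic interval satisfies $R_I\lesssim Q_I+\log T/\Delta_{\min}$.*

It remains to bound $Q_I$ for each scout.

### 5.2 Analysis of D-Audit

**Lemma 5.2 (From Searching to Tracking).** *Let $I$ be stochastic with $\Delta_{\min}\ge d_1$. If each $\mathrm{Find}_r$ has expected gap at most $\lambda_r$ under the distribution on $I$, then*

$$Q_I\lesssim\Gamma\lesssim\sum_r\lambda_rN_r+\frac{\log T}{d_1}.$$

**Lemma 5.3 (Searches).** *For every profile $d$, there are searches $\mathrm{Find}_r$ with expected gap at most $\lambda_r$ on all of $\mathcal M(d)$ and with $\sum_r\lambda_rN_r\lesssim C(d)$.*

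**Theorem 5.4 (Regret Upper Bound for D-Audit).** *On every stochastic interval with distribution in $\mathcal M(d)$, D-Audit satisfies*

$$R_I=\mathcal O\Big(C(d)+\frac{\log T}{d_1}\Big).$$

*On every interval, it satisfies $R_I=\mathcal O(\sqrt{K|I|\log T})$.*

*Proof.* Combine Lemmas 5.1–5.3. □

*Remark 5.5 (Structured bandits).* Lemma 5.2 uses the searches as black boxes. For any class of bandit problems with a known minimum gap, it turns simple-regret guarantees into a tracking guarantee at an additive cost of $\log T/d_1$.

### 5.3 Analysis of D-LRB

**Theorem 5.6 (Regret Upper Bound for D-LRB).** *On every stochastic interval, D-LRB satisfies*

$$R_I=\mathcal O\Big(C_1\log^2K+\frac{\log T}{\Delta_{\min}}\Big).$$

*On every interval, it satisfies $R_I=\mathcal O(\sqrt{K|I|\log T})$.*

*Proof sketch.* The arms not beaten since the last change form a prefix of the ranking. If there are $m$ of them, each is explored with probability $\Omega(1/(m\log K))$. The scout therefore runs successive elimination from the unknown change time, slowed by a factor $\log K$. The low threshold contributes the second logarithm.

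Low thresholds produce false alarms, but blocks expire, so false alarms affect a given round with probability at most $1/K$. In those rounds, the high threshold limits the loss to that of uniform exploration, which totals $\mathcal O(K\log T/\Delta_{\min})$. The two factors of $K$ cancel. □

Summing either theorem over segments bounds the dynamic regret.

## 6 Regret lower bounds

Our lower bounds use Bernoulli losses and oblivious environments. Full proofs are in Appendix B. The first bound applies even to algorithms that know the profile.

**Theorem 6.1 (Lower Bound for Every Gap Profile).** *Let $d_{K-1}\le1/4$ and $T\ge(K/d_1)^8$. For every algorithm, there is an environment with at most two segments, each in $\mathcal M(d)$, on which*

$$\mathrm{DR}_T=\Omega\Big(C(d)+\frac{\log T}{d_1}\Big).$$

The sum $C(d)$ arises because some arm $i$ is explored at rate at most $1/(C(d)d_i)$. If that arm becomes optimal by a margin $d_i$, the change goes unnoticed for about $C(d)/d_i$ rounds.

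**Corollary 6.2 (Minimax Dynamic Regret).** *Let $d_{K-1}\le1/4$, $S\ge2$ and $T/S\ge(K/d_1)^8$. Over environments with at most $S$ segments, each in $\mathcal M(d)$,*

$$\inf_{\text{algorithms}}\ \sup_{\text{environments}}\mathrm{DR}_T\ \asymp\ S\Big(\sum_{j=1}^{K-1}\frac1{d_j}+\frac{\log(T/S)}{d_1}\Big).$$

The second bound separates algorithms that know the profile from those that do not.

**Theorem 6.3 (Lower Bound for Unknown Gaps).** *There is a universal $c>0$ such that, for every sufficiently large $K$, some horizon $T$ has the following property. For every algorithm, there are an environment with at most two segments and a stochastic interval $I$ on which*

$$R_I\ge c\,C_1\log^2K\qquad\text{and}\qquad C_1\ge K^{1/4}\,\frac{\log T}{\Delta_{\min}}.$$

Hence any guarantee $R_I\le\alpha(K)C_1+\beta(K)\log T/\Delta_{\min}$ with $\beta(K)\le K^{1/4}$ requires $\alpha(K)=\Omega(\log^2K)$. This matches Theorem 5.6.

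*Remark 6.4 (Scope of the lower bounds).* Both theorems use the possibility of a change, so they make no claim about the stationary problem. Theorem 6.3 concerns individual intervals, not their sum. It uses $\log T\asymp K^{1/8}\log^2K$, so it identifies the best coefficient valid for all horizons. A smaller coefficient may be possible for short horizons.

## 7 Conclusion

In decoupled bandits, a change costs $\Theta(C_1+\log T/\Delta_{\min})$ when the gap profile is known. Adapting to the profile on every interval multiplies the first term by $\Theta(\log^2K)$. Both rates are compatible with adversarial guarantees on every interval.

When nothing changes, the bounds of Sekiya and Ito [2026] remain preferable in their dependence on $T$. We leave open whether the factor $\log^2K$ can be removed from the total dynamic regret when the gaps are unknown, and how to handle several optimal arms.

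## A Proofs for upper bound analysis

We write $\mathbb E_t$ for expectation given everything before round $t$, and $s$ for the first round of $I$.

### A.1 Proof of Lemma 5.1

We have $\hat r_{ti}=(p_{t,B_t}-\mathbb 1\{B_t=i\})\ell_{t,B_t}/q_{t,B_t}$. Since $q_t\ge p_t/5$,

$$|\hat r_{ti}|\le\max\{5,1/q_{ti}\},\qquad \mathbb E_t\hat r_{ti}^2\le(5+1/q_{ti})(1-p_{ti}). \tag{3}$$

Every arm has $q_{ti}\ge1/(5K)$, and the arms $f_t,f'_t$ have $q_{ti}\ge1/5$. Thus $|\eta_x\hat r_{t,i_t(x)}|\le1/2$, and all weights stay positive.

Because $\sum_ip_{ti}\hat r_{ti}=0$, the update (2) preserves the total weight. Let $e^{\kappa}$ be the number of experts, so that $1\le\kappa\lesssim\log T$. No weight exceeds $e^\kappa$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every expert $x$ that starts in round $s$ satisfies

$$\sum_{t\in I}\hat r_{t,i_t(x)}\le\frac{\kappa}{\eta_x}+\eta_x\sum_{t\in I}\hat r_{t,i_t(x)}^2. \tag{4}$$

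*Adversarial regimes.* For the fixed-arm experts, (3) and (4) give $R_I\le\kappa/\eta+10K\eta|I|$. If $|I|\ge10K\kappa$, some available rate is within a factor of two of $\sqrt{\kappa/(10K|I|)}$, which gives the claim. Otherwise $R_I\le|I|\le\sqrt{10K\kappa|I|}$.

*Stochastic regimes.* If $\Delta_{\min}<2/T$, then $R_I\le T\le2/\Delta_{\min}$. Otherwise, take the expert that advises $a_t(s)$ with rate $\eta\in(\Delta_{\min}/40,\Delta_{\min}/20]$. We have

$$1-p_{t,a_t(s)}\le1-p_{ti^\star}+\mathbb 1\{a_t(s)\ne i^\star\}\le\frac{\langle p_t,\Delta\rangle+\Delta_{a_t(s)}}{\Delta_{\min}}.$$

Hence (3) and (4) give $R_I-Q_I\le40\kappa/\Delta_{\min}+(R_I+Q_I)/2$. Rearranging yields $R_I\le3Q_I+80\kappa/\Delta_{\min}$. □

### A.2 Proof of Lemma 5.2

Each round is a step with probability $1/5$, independently of the past. So $Q_I$ is five times the expected *cost*, defined as the sum of the recommended gaps over the steps in $I$.

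Condition on the history before $I$ and on which rounds of $I$ are steps. The scout then starts from an arbitrary state and receives fresh samples. A search or audit that is cut short can be completed with imaginary samples, so its guarantee applies on the event that it finishes inside $I$.

*Any single term costs $\mathcal O(\Gamma)$.* Condition on the past at the first step of the term in $I$, and let $g$ be the gap of its arm. If $g>0$, then $g\ge d_1$, so some $r\le\bar r$ has $g/16<\lambda_r\le g/8$.

Consider an audit of task $r$ that starts at least $32\Gamma/\lambda_r$ steps later. By Markov's inequality, its search returns an arm with gap at most $4\lambda_r$ with probability at least $3/4$. By Hoeffding's inequality, the difference of its two averages errs by more than $\lambda_r$ with probability at most

$$2e^{-n_r\lambda_r^2}\le\frac1{4T}. \tag{5}$$

The term therefore survives each such audit in $I$ with conditional probability at most $1/2$. Its expected length in $I$ is $\mathcal O(\Gamma/\lambda_r)$, and its expected cost is $\mathcal O(\Gamma)$.

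*Any single epoch costs $\mathcal O(\Gamma)$.* Call an epoch *fresh* if it begins in $I$. In a fresh epoch, the term during which $\mathrm{Find}_r$ runs has at most $2N_r$ steps and expected gap at most $\lambda_{r-1}$. The non-final terms thus have total expected cost at most

$$\sum_r2N_r\lambda_{r-1}\le4\Gamma. \tag{6}$$

The final term adds $\mathcal O(\Gamma)$. For the epoch in progress at the start of $I$, the same bound covers all terms except the current one and the next. Each of those two costs $\mathcal O(\Gamma)$.

*There are few fresh epochs.* Condition on the past at the start of a fresh epoch. By (5) and a union bound, with probability at least $3/4$ no audit lying inside $I$ and inside one of its terms errs by more than its $\lambda_r$. On this event, an audit of task $r$ can end the epoch within $I$ only if the recommended arm has gap at least $\lambda_r$. The current term has then cost at least $32\Gamma$.

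By (6) and Markov's inequality, the probability that some non-final term costs this much is at most $1/8$. The final arm is suboptimal with probability at most $\lambda_{\bar r}/d_1\le1/8$. A fresh epoch therefore ends within $I$ with conditional probability at most $1/2$, and the expected number of fresh epochs is at most two.

This proves $Q_I\lesssim\Gamma$. Finally, $\sum_r\lambda_rn_r\lesssim2^{\bar r}\log T\lesssim\log T/d_1$. □

### A.3 Proof of Lemma 5.3

Fix $\lambda>0$. For each $h\ge0$ with $m_h:=\lceil K/2^h\rceil\ge2$, define

$$g_h=d_{\lceil m_h/4\rceil},\qquad\theta_h=\lambda^{-1/2}(\lambda+g_h)^{-3/2},\qquad\sigma_h^{-2}=\sum_{h'\le h}2^{(h-h')/2}\theta_{h'}.$$

Then $\sigma_{h+1}\le2^{-1/4}\sigma_h$. In stage $h$, the search observes each of the $m_h$ surviving arms $\lceil\sigma_h^{-2}\rceil$ times. It keeps the $\lceil m_h/2\rceil$ arms with the smallest averages in that stage, and finally returns the last survivor.

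*Accuracy.* Let $b$ be a best surviv or at the start of stage $h$. For $x>0$, let $Z_x$ count the survivors with mean at least $\mu_b+x$ and average at most that of $b$. Hoeffding's inequality gives $\mathbb EZ_x\le m_he^{-x^2/\sigma_h^2}$.

Let $X_h$ be the increase of the smallest surviving mean in stage $h$. If $X_h\ge x$, then $Z_x\ge m_h/2$. Hence $\Pr(X_h\ge x)\le2e^{-x^2/\sigma_h^2}$, and $\mathbb EX_h^2\le2\sigma_h^2$.

Let $E_h$ be the event that $i^\star$ is dropped in stage $h$. Fewer than $m_h/4$ suboptimal arms have gap below $g_h$, so $E_h$ implies $Z_{g_h}\ge m_h/4$. Thus $\Pr(E_h)\le4e^{-g_h^2/\sigma_h^2}$. By the Cauchy–Schwarz inequality, the expected gap of the output is

$$\sum_h\mathbb E\Big[\mathbb 1_{E_h}\sum_{h'\ge h}X_{h'}\Big]\lesssim\sum_h\sigma_he^{-g_h^2/(2\sigma_h^2)}. \tag{7}$$

Put $y_h=\sigma_h/\lambda$. The inequality $\sigma_h^{-2}\ge\theta_h$ is equivalent to $1+g_h/\lambda\ge y_h^{4/3}$. For $y_h\ge2$, it gives $g_h/\sigma_h\ge y_h^{1/3}/2$. The summand on the right of (7) is therefore at most $\lambda y_he^{-y_h^{2/3}/8}$ when $y_h\ge2$, and at most $\lambda y_h$ otherwise. Since the $y_h$ decrease at least geometrically, the expected gap is at most $c_0\lambda$ for a universal $c_0$. Let $\mathrm{Find}_r$ be this search with $\lambda=\lambda_r/c_0$.

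*Number of observations.* For $h\ge h'$, we have $m_h\le2^{1-(h-h')}m_{h'}$. So the search makes $\mathcal O(K+\sum_hm_h\theta_h)$ observations. Over a geometric sequence of $\lambda$ with ratio two, $\sum_\lambda\lambda^{1/2}(\lambda+g)^{-3/2}\lesssim1/g$. Therefore

$$\sum_r\lambda_rN_r\lesssim K+\sum_h\frac{m_h}{g_h}.$$

The function $\phi(x)=1/d_{\lceil x\rceil}$ is non-increasing on $(0,K-1]$ and has integral $C(d)$. With $x_h=K/2^{h+2}$, we have $4x_h\le m_h\le8x_h$, and so

$$\frac{m_h}{g_h}\le8x_h\phi(x_h)\le16\int_{x_h/2}^{x_h}\phi(x)\,dx.$$

Summing over $h$ and using $K\le2C(d)$ completes the proof. □

### A.4 Proof of Theorem 5.6

By Lemma 5.1, it suffices to bound $Q_I$. We may assume $\Delta_{\min}\ge1/T$, since otherwise the theorem is trivial.

Call a block $b\subseteq I$ *$L$-accurate* if, for all $i\ne j$,

$$|Y_{ij}(b)-(\Delta_i-\Delta_j)V_{ij}(b)|\le3\sqrt{LV_{ij}(b)}+L.$$

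Note that $|b|/(5K)\le V_{ij}(b)\le|b|$ always holds.

**Lemma A.1.** *Let $L\ge1$. A block $b\subseteq I$ of level $k$ is $L$-accurate with probability at least $1-K^2(k+1)e^{-L}$. On an $L$-accurate block:*

*(i) If $j$ $L$-beats $i$, then $\Delta_i>\Delta_j$ and $\Delta_i^2|b|\ge9L$.*

*(ii) If $\Delta_i>\Delta_j$ and $(\Delta_i-\Delta_j)^2V_{ij}(b)\ge100L$, then $j$ $L$-beats $i$.*

*Proof.* Let $y_t$ and $v_t$ be the summands of $Y=Y_{ij}(b)$ and $V=V_{ij}(b)$, and put $g=\Delta_i-\Delta_j$. Then $|y_t|\le1$, $\mathbb E_ty_t=gv_t$ and $\mathbb E_ty_t^2\le2v_t$. For $0<\xi\le1$, it follows that $\mathbb E_te^{\xi y_t}\le\exp(\xi gv_t+2\xi^2v_t)$. Markov's inequality for the resulting supermartingale gives

$$\Pr(Y-gV>2\xi V+L/\xi)\le e^{-L}.$$

Take a union bound over $\xi\in\{1,1/2,\dots,2^{-k}\}$ and over ordered pairs, which covers both signs. If $V\le L$, use $\xi=1$. Otherwise use a grid point in $[\frac12\sqrt{L/V},\sqrt{L/V}]$. In either case, $2\xi V+L/\xi\le3\sqrt{LV}+L$.

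For (i), beating and accuracy give $gV\ge3\sqrt{LV}$. For (ii), the hypothesis and $g\le1$ give $9\sqrt{LV}+3L\le gV$. □

Call a round $t\in I$ *clean* if, for every $k$, all live level-$k$ blocks contained in $I$ are $L_k$-accurate. At most $M<2^{11}K$ blocks of each level are live, so

$$\Pr(t\text{ is not clean})\le\sum_{k\ge0}MK^2(k+1)e^{-L_k}\le2^{12}K^{-17}\le K^{-5}. \tag{8}$$

Let $U_t$ be the set of arms whose low-threshold stamp is smaller than $s$. It is a prefix of the ranking, so

$$q_{ti}\ge\frac1{5H_K|U_t|}\qquad(i\in U_t). \tag{9}$$

In a clean round, Lemma A.1(i) gives $i^\star\in U_t$, and hence $f_t\in U_t$.

**Lemma A.2.** *Suppose arm $i$ is $L_k$-beaten on an $L_k$-accurate block $b\subseteq I$ of level $k$. Then $i\notin U_t$ in every clean round $t\in I$ after $b$.*

*Proof.* If $t-s\le M2^k$, then $b$ is still live. Otherwise, define $k'$ by $2^{k'}=M2^{k-1}$. The interval $[t-M2^k,t-1]\subseteq I$ contains a live block $b'$ of level $k'$, which is accurate because $t$ is clean. Since $k'+1\le(k+1)\log_2M\le(k+1)K^4$, we have $L_{k'}\le5L_k$. By Lemma A.1(i) applied to $b$,

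$$\Delta_i^2V_{ii^\star}(b')\ge\frac{M}{10K}\,\Delta_i^22^k\ge900L_k\ge100L_{k'}.$$

By Lemma A.1(ii), $i^\star$ beats $i$ on $b'$. □

**Lemma A.3.** *There are deterministic numbers $\epsilon_t\ge0$ such that $\Pr(\Delta_{f_t}>\epsilon_t)\le1/K$ for all $t\in I$, and*

$$\sum_{t\in I}\epsilon_t\lesssim C_1\log^2K+\frac{\log T}{\Delta_{\min}}.$$

*Proof.* For $r\ge1$, let class $r$ be $\{i:2^{-r}<\Delta_i\le2^{1-r}\}$. We consider only the nonempty classes, of which there are fewer than $K$. Let $m_r=|\{i:\Delta_i\le2^{1-r}\}|\ge2$. Let $k_r$ be the least integer $k\ge0$ with

$$2^k\ge1000H_Km_r4^rL_k.$$

Then $k_r\lesssim r+\log K$, and minimality gives $2^{k_r}\lesssim H_Km_r4^r\log(Kr)$.

Starting in round $s$, assign consecutive stages to the classes in increasing order of $r$. Stage $r$ ends with the first level-$k_r$ block $b_r$ that starts within it, so it has at most $2^{k_r+1}$ rounds. Put $\epsilon_t=2^{1-r}$ in stage $r$, and $\epsilon_t=0$ after the last stage.

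Let $G$ be the event that every $b_r\subseteq I$ is $L_{k_r}$-accurate and has at least half of its rounds clean. Lemma A.1, (8) and Markov's inequality give $\Pr(G^c)\le3(K-1)K^{-5}$.

We claim that on $G$, no arm of class $r$ belongs to $U_t$ in any clean round after stage $r$. We use induction over the stages. In the clean rounds of $b_r$, the induction hypothesis gives $|U_t|\le m_r$. Fix an arm $i$ of class $r$.

- If $i\in U_t$ in all these rounds, then (9) gives $V_{ii^\star}(b_r)\ge2^{k_r}/(10H_Km_r)\ge100\cdot4^rL_{k_r}$. So $i$ is beaten on $b_r$.
- Otherwise $i\notin U_t$ in some clean round of $b_r$. Then $i$ has already been beaten on an accurate block contained in $I$.

In both cases, Lemma A.2 proves the claim. Consequently, $\Delta_{f_t}\le\epsilon_t$ whenever $G$ holds and $t$ is clean. This fails with probability at most $3K^{-4}\le1/K$.

To bound the sum, let $r^\star\lesssim\log T$ be the largest class index. We have

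$$\sum_rm_r2^r\le2\sum_{i\ne i^\star}\ \sum_{r:\,2^r\le2/\Delta_i}2^r\le8C_1.$$

Hence $\sum_t\epsilon_t\lesssim C_1H_K(\log K+\log r^\star)$. Put $x=C_1H_K\Delta_{\min}\in[1,K^2]$. The inequality $x\log r^\star\le x\log x+r^\star$ gives

$$C_1H_K\log r^\star\le2C_1H_K\log K+\frac{r^\star}{\Delta_{\min}},$$

which completes the proof. □

We now bound $Q_I$. There are at most $2T$ blocks in $[T]$. By Lemma A.1, with probability at least $1-1/T$ all blocks contained in $I$ are $\Lambda$-accurate. The complement contributes at most $1$ to $Q_I$, so we work on this event.

Let $n=t-s\ge2$ and $\gamma_n=\sqrt{2000K\Lambda/n}$. Some live block contained in $I$ has length greater than $n/4$. By Lemma A.1(ii), on this block $j$ $\Lambda$-beats $i$ whenever $\Delta_i-\Delta_j\ge\gamma_n$.

The high-threshold stamp of $i^\star$ is smaller than $s$, and therefore so is that of $f'_t$. It follows that $\Delta_{f'_t}<\gamma_n$. If $f'_t$ $\Lambda$-beats $f_t$ on a live block contained in $I$, then $a_t(s)=f'_t$ and $\Delta_{f'_t}<\Delta_{f_t}$. Otherwise $a_t(s)=f_t$ and $\Delta_{f_t}<\Delta_{f'_t}+\gamma_n$. In both cases,

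$$\Delta_{a_t(s)}\le\Delta_{f_t}\qquad\text{and}\qquad\Delta_{a_t(s)}<2\gamma_n.$$

In particular, $a_t(s)=i^\star$ once $2\gamma_n\le\Delta_{\min}$. The first two rounds of $I$ contribute at most $2$. By Lemma A.3,

$$Q_I\le3+\sum_{t\in I}\epsilon_t+\frac1K\sum_{n\le8000K\Lambda/\Delta_{\min}^2}2\gamma_n\lesssim C_1\log^2K+\frac{\log T}{\Delta_{\min}}.\qquad\square$$

## B Proofs for lower bound analysis

### B.1 Change of measure

Number the arms $0,\dots,K-1$, and let their losses be independent Bernoulli variables with means in $[1/4,3/4]$. Suppose two environments differ only in the mean of arm $i$ from round $s$ on, and by at most $2\varepsilon$. Let $P$ and $P'$ be the laws of the player's history up to a bounded stopping time. Let $N$ count the explorations of $i$ from round $s$ to that time.

The chain rule for relative entropy [Kaufmann et al., 2016] and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give

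$$\mathrm{KL}(P\|P')\le22\varepsilon^2\,\mathbb E_PN. \tag{10}$$

This remains true when $s$ is drawn independently and included in the history. We also use Pinsker's inequality and the following consequence of data processing, valid for any event $E$:

$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2. \tag{11}$$

### B.2 Proof of Theorem 6.1

Write $C=C(d)$. In the base environment $P_0$, arm $0$ has mean $1/2$ and arm $i\ge1$ has mean $1/2+d_i$. We may assume that its regret is at most $C+\log T/d_1$, since otherwise we are done.

Given an arm $i\ge1$ and a length $n\le T/2$, draw $s$ uniformly from $\{1,\dots,\lceil T/2\rceil\}$ and then $t$ uniformly from $\{s,\dots,s+n-1\}$. In the alternative $P_1$, the mean of arm $i$ becomes $1/2-d_i$ from round $s$ on. Arm $0$ then has gap $d_i$, and each other arm $j\ne i$ has gap $d_i+d_j$. Both segments therefore lie in $\mathcal M(d)$.

If $P_1(A_t=i)\le1/2$, then some value of $s$ yields $\mathrm{DR}_T\ge nd_i/2$. We verify this condition for two choices of $(i,n)$, both with $n\le T/2$.

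Each round equals $t$ with probability at most $2/T$. Since $T\ge(K/d_1)^8\ge2^{24}$,

$$P_0(A_t=i)\le\frac{2(K+\log T)}{Td_1^2}\le T^{-1/2}. \tag{12}$$

*The term $C$.* Since $\sum_{i\ge1}1/(Cd_i)=1$, some arm $i\ge1$ has at most $T/(Cd_i)$ expected explorations under $P_0$. Take $n=\lceil C/(400d_i)\rceil$. Under $P_0$, the expected number of explorations of $i$ in $[s,t-1]$ is at most $2(n-1)/(Cd_i)\le1/(200d_i^2)$. For the history up to the choice of $A_t$, (10) gives $\mathrm{KL}(P_0\|P_1)\le0.11$. Pinsker's inequality and (12) yield $P_1(A_t=i)\le1/2$. Hence some environment has $\mathrm{DR}_T\ge C/800$.

*The term $\log T/d_1$.* Take $i=1$ and $n=\lceil\log T/(400d_1^2)\rceil$. By (10), $\mathrm{KL}(P_1\|P_0)\le22d_1^2(n-1)\le0.055\log T$. By (11) and (12),

$$P_1(A_t=1)\le0.11+\frac{2\log2}{\log T}<\frac12.$$

Hence some environment has $\mathrm{DR}_T\ge\log T/(800d_1)$. The larger of the two bounds proves the theorem. □

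### B.3 Proof of Corollary 6.2

For the upper bound, restart D-Audit every $\lceil T/S\rceil$ rounds, with that length as its horizon. The restarts and changes cut $[T]$ into at most $2S$ stochastic intervals, and Theorem 5.4 applies to each.

For the lower bound, divide $[T]$ into $\lfloor S/2\rfloor$ parts of length at least $T/S$. Once the environment is fixed on the earlier parts, the algorithm acts on the next part as a randomized algorithm. Apply Theorem 6.1 to the parts in order and add the bounds. □

### B.4 Proof of Theorem 6.3

We begin with a deterministic lemma. Fix $Z\subseteq[T]$ and $\rho>0$. For $j=1,\dots,J$, let $n_j$ be positive integers, and let $b_j$ be even integers with $b_j\ge80\rho n_j$ and $b_{j+1}\le b_j/4$.

Call a round $s$ *quiet* if $|Z\cap[s-n,s-1]|\le20\rho n$ for all $n\ge1$. Say that $s$ *starts a $j$-burst* if $|Z\cap[s,s+n_j-1]|\ge b_j$.

**Lemma B.1.** *At most $|Z|/(20\rho)$ rounds of $[T]$ are not quiet. There are at most $|Z|/(40\rho)$ pairs $(s,j)$ such that $s$ is quiet and starts a $j$-burst.*

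*Proof.* The first claim is the Hardy–Littlewood maximal inequality. Take the last non-quiet round $s$, with witness $n$. Charge the $n$ rounds $s-n+1,\dots,s$ to the more than $20\rho n$ points of $Z\cap[s-n,s-1]$. Repeat with the last non-quiet round that is at most $s-n$. The charged sets are disjoint, which proves the claim.

For a pair $(s,j)$ as in the second claim, list the points of $Z\cap[s,\infty)$ in increasing order. Let $Z(s,j)$ consist of those in positions $b_j/2+1,\dots,b_j$. They all lie in $[s,s+n_j-1]$. Let $Z_j$ be the union of these sets over $s$.

The sets $Z_j$ are disjoint. Indeed, suppose $z\in Z(s,j)\cap Z(s',j')$ with $j'>j$. Then $|Z\cap[s,z]|>b_j/2$ and $|Z\cap[s',z]|\le b_j/4$. Thus $s<s'<s+n_j$, and

$$|Z\cap[s,s'-1]|>b_j/4\ge20\rho n_j.$$

This contradicts the quietness of $s'$.

For fixed $j$, a point lies in $Z(s,j)$ for at most $n_j$ values of $s$. The number of pairs with this $j$ is therefore at most $n_j|Z_j|/(b_j/2)\le|Z_j|/(40\rho)$. Summing over $j$ finishes the proof. □

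Below, $K$ is sufficiently large in terms of the universal constant $c$.

*The base environment.* Set

$$D=\lfloor\tfrac12\log_2K\rfloor-2,\qquad J=\lceil K^{1/8}\rceil,\qquad g_h=\tfrac14K^{-(D+1-h)(J+1)},\qquad T=2g_1^{-3}.$$

Then $\log T\asymp K^{1/8}\log^2K$, and in particular $\log T\le K^{1/4}/2$.

In the base environment $P_0$, arm $0$ has mean $1/2$. For $h=1,\dots,D$, group $h$ consists of $m_h=\lceil\sqrt K\rceil2^{h-1}$ arms with mean $1/2+g_h$. The groups use at most $K/2$ arms. The remaining arms have mean $1/2+g_{D+1}=3/4$.

Give each arm of group $h$ the weight $1/(Dm_h)$. These weights sum to one. So there is an arm $i$, in some group $h$, whose set $Z$ of exploration rounds satisfies

$$\mathbb E_0|Z|\le\rho T,\qquad\text{where }\rho=\frac1{Dm}\text{ and }m=m_h. \tag{13}$$

*The alternatives.* Let $\alpha=c\log^2K$. For $j=1,\dots,J$, put

$$\varepsilon_j=K^jg_h,\qquad n_j=\lceil100\alpha m/\varepsilon_j^2\rceil,\qquad b_j=2\lceil40\rho n_j\rceil.$$

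Then $n_j\le T/2$ and $\rho n_j\ge1$. The conditions of Lemma B.1 hold, and

$$\varepsilon_j^2b_j\le10^4\alpha/D\le2\cdot10^4c\log K. \tag{14}$$

In alternative $(s,j)$, where $1\le s\le T/2$, the mean of arm $i$ becomes $1/2-\varepsilon_j$ from round $s$ on. We consider the stochastic interval $I=[s,s+n_j-1]$, on which $\Delta_{\min}=\varepsilon_j$.

Arm $0$ and the other arms of groups $1,\dots,h$ number between $m$ and $2m$, and their gaps lie in $[\varepsilon_j,2\varepsilon_j]$. Every remaining suboptimal arm has gap at least $g_{h+1}\ge K\varepsilon_j$. Hence

$$\frac m{2\varepsilon_j}\le C_1\le\frac{3m}{\varepsilon_j}.$$

On these intervals, and on $[1,T]$ under $P_0$, we have $C_1\Delta_{\min}\ge\sqrt K/2\ge K^{1/4}\log T$. Suppose, for a contradiction, that $R_I\le\alpha C_1$ on all of them.

*Every scale forces false bursts.* Draw $s$ uniformly from $\{1,\dots,T/2\}$, and let $P_j$ be the law under alternative $(s,j)$. Define three events:

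- $\mathsf Q$: the round $s$ is quiet;
- $\mathsf B_j$: the round $s$ starts a $j$-burst;
- $\mathsf S_j$: arm $i$ is exploited in at least half of the rounds of $I$.

The event $\mathsf Q$ is determined before round $s$. By Lemma B.1 and (13), $P_j(\mathsf Q)=P_0(\mathsf Q)\ge0.9$.

Under $P_j$, the expected number of rounds of $I$ with $A_t\ne i$ is at most $3\alpha m/\varepsilon_j^2\le0.03n_j$. So $P_j(\mathsf S_j)\ge0.94$, and the event $E_j=\mathsf Q\cap(\mathsf B_j\cup\mathsf S_j)$ has $P_j(E_j)\ge0.8$.

Stop the history at the $b_j$-th exploration of $i$ in $I$, or at the end of $I$ if that comes first. The stopped history determines $E_j$. By (10), (11) and (14), a sufficiently small universal $c$ gives

$$P_0(E_j)\ge\exp\Big(-\frac{22\varepsilon_j^2b_j+\log2}{0.8}\Big)\ge K^{-1/16}.$$

Under $P_0$, the regret is at most $\alpha K/g_1$, so arm $i$ is exploited at most $\alpha K/g_1^2$ times in expectation. Averaging over $s$ and applying Markov's inequality gives $P_0(\mathsf S_j)\le4\alpha K/(Tg_1^2)\le1/K$. Therefore

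$$\sum_{j=1}^JP_0(\mathsf Q\cap\mathsf B_j)\ge K^{1/8}\big(K^{-1/16}-K^{-1}\big)>1.$$

By Lemma B.1 and (13), the same sum is at most $\frac2T\cdot\frac{\rho T}{40\rho}=\frac1{20}$. This contradiction proves the theorem. □
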